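\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\W{\mathcal{W}}
\def\M{\mathcal{M}}
\def\Sh{\mathcal{S}}
\def\Gh{\widehat{G}}
\def\Gb{\overline{G}}
\def\Hh{\widehat{H}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\title{Rank-Capped Stochastic Proximal Gradient Descent\\ for Nuclear Norm Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize a convex, possibly nonsmooth function plus $\lambda$ times the nuclear norm, over $m\times n$ matrices that are too large to store. Stochastic proximal gradient descent (SPGD) has been proposed as an $O(m+n)$-space method for this task, but its memory grows with the largest rank of its iterates, and bounding that rank was left open. We modify SPGD so that, on every sample path, all iterates have rank $O(\rho)$, where $\rho=\min\{\sqrt{k}G/\lambda,\,L^2/\lambda^2\}$. Here $k$, $G^2$ and $L$ bound the rank, the second moment and the norm of the mean of a stochastic gradient. The last iterate attains the optimal rates, $O(1/\sqrt{T})$ for convex and $O(1/T)$ for strongly convex functions, with no logarithm and no dependence on the rank. The cap is optimal up to a constant factor: an algorithm that queries only matrices of rank below a small multiple of $\rho$ can need $e^{\Omega(\rho)}$ gradients, even when the solution has rank one.
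\end{abstract}

\section{Introduction}
Stochastic gradients are usually valued for the time they save. When the variable is a matrix they can also save space, because a stochastic gradient can have low rank even if the true gradient does not. This paper asks how low the rank of the \emph{iterates} can be kept when solving
\begin{equation}\label{eq:problem}
\min_{W\in\W\subseteq\R^{m\times n}}\; F(W)=f(W)+\lambda\|W\|_*,
\end{equation}
where $f$ is convex and $\|\cdot\|_*$ is the nuclear norm. An iterate of rank $s$ is stored in $O((m+n)s)$ numbers, so the answer determines the memory of a method that works with factored matrices.

\citet{Avron} combined low-rank stochastic gradients with a truncated SVD. Truncation controls the rank, but it comes without a convergence guarantee. \citet{Zhang} used stochastic proximal gradient descent (SPGD) instead. Suppose the stochastic gradients have second moment at most $G^2$ and the domain has diameter $D$. Their Theorems 3 and 4 bound the expected error of the last iterate by
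\[
O\Big(\frac{(G+\lambda\sqrt{\bar r})D\log T}{\sqrt T}\Big)
\qquad\text{and}\qquad
O\Big(\frac{(G^2+\lambda^2\bar r)\log T}{\mu T}\Big)
\]
for convex and $\mu$-strongly convex $f$, respectively, where $\bar r$ bounds the rank of all iterates. The iterates occupy $O((m+n)\bar r)$ space, and the authors leave the size of $\bar r$ as an open problem.

The rates have since been sharpened. \citet{Jain} removed the logarithms for projected SGD. \citet{Liu} obtained the $O(1/\sqrt T)$ last-iterate rate for composite problems, and \citet{Condat} found the exact worst case for smooth $f$. These results do not control the rank. The results on rank that we know of either depend on the accuracy or need more structure. Conditional gradient methods add one rank per step \citep{Jaggi}. \citet{Yurtsever} avoid this growth for smooth losses of linear measurements, by storing the measurements and a sketch of the iterate. On the spectrahedron, \citet{Garber} shows that minibatch SGD stays at the rank of the solution with constant probability, given smoothness, an eigengap and a warm start. \citet{GarberKaplan} treat maxima of smooth functions, given strict complementarity and a warm start.

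We obtain a rank bound and the optimal rates together, without smoothness, a gap or a warm start. Let the stochastic gradients have rank at most $k$, and let their means have Frobenius norm at most $L$. If $\lambda\ge L$ the zero matrix is optimal, so suppose $\lambda<L$ and put
\[
\rho=\min\Big\{\frac{\sqrt k\,G}{\lambda},\ \frac{L^2}{\lambda^2}\Big\}.
\]
\begin{enumerate}
\item A variant of SPGD keeps all iterates at rank at most $\lceil 2\sqrt kG/\lambda\rceil+3k$. Its last iterate has error at most $4GD/\sqrt T$, or $O(G^2/(\mu T))$ under strong convexity (Theorems~\ref{thm:convex} and~\ref{thm:strong}).
\item With sketched gradients, the same rates hold at rank $O(L^2/\lambda^2)$, however large the noise is (Theorem~\ref{thm:sketch}). This matters because the probing estimators of \citet{Avron} and \citet{Zhang} have $G^2$ of order $nL^2/k$. If exact gradient--vector products are available, only the leading singular values of the gradient enter (Theorem~\ref{thm:products}).
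\item The better of the two caps is $O(\rho)$, and this order is necessary. The lower bound holds even when the solution has rank one, so $\rho$ cannot be replaced by the rank of the solution (Theorem~\ref{thm:lower}).
\end{enumerate}

The method lowers the rank in two ways. One is unbiased but adds variance. The other is biased but decreases $F$. We choose between them at random, with probabilities under which the decrease pays for all of the variance.

\section{The Algorithm}
We write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values of $X$, padded with zeros, and $\|\cdot\|_2$ for the spectral norm of a matrix or the Euclidean norm of a vector. The domain $\W$ is nonempty, closed, convex, and invariant under multiplication by orthogonal matrices on either side. This covers the whole space and the Frobenius ball, the two domains for which \citet{Zhang} implement their update, as well as spectral and nuclear norm balls. Let $\Pi_\W$ be the Euclidean projection onto $\W$, let $\W_s=\{W\in\W:\rk W\le s\}$, and let $W_*$ be a minimizer of (\ref{eq:problem}).

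\begin{definition}[Oracle]\label{def:oracle}
A $G$-oracle for $f$ answers a query $W$ with a fresh random matrix $\Gh$, whose law depends only on $W$, such that $\E\|\Gh\|_F^2\le G^2$ and $g(W)=\E[\Gh]$ satisfies
\[
f(Z)\ge f(W)+\langle g(W),Z-W\rangle\qquad\text{for all }Z\in\W .
\]
It has rank $k$ if $\rk\Gh\le k$ always. It has mean bound $L\in(0,G]$ if $\|g(W)\|_F\le L$. It is an oracle on $\W_s$ if these properties are required only for $W\in\W_s$.
\end{definition}

Fix an integer $r\ge1$ and step sizes $\eta_1\ge\dots\ge\eta_T>0$, and define
\[
R=r+3k,\qquad \gamma_t=\sum_{i=t}^T\eta_i,\qquad p_t=\frac{\eta_t}{\gamma_t}.
\]
Each iteration starts with the usual SPGD step
\begin{equation}\label{eq:update}
X_t=\argmin_{X\in\W}\ \frac12\big\|X-(W_t-\eta_t\Gh_t)\big\|_F^2+\eta_t\lambda\|X\|_* .
\end{equation}
This may raise the rank from $R$ to $R+k$. One of two operators, $\Sh$ or $\M$, then restores the cap $R$, as shown in Algorithm~\ref{alg}. Since $p_T=1$, the final iteration always uses $\Sh$.

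\begin{algorithm}[t]
\caption{Rank-capped SPGD}\label{alg}
{\bf Input}: an integer $r$, step sizes $\eta_1\ge\dots\ge\eta_T>0$, and $W_1\in\W_r$
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Query the oracle at $W_t$ to get $\Gh_t$, and compute $X_t$ by (\ref{eq:update})
\STATE With probability $p_t$ set $W_{t+1}=\Sh[X_t]$; otherwise set $W_{t+1}=\Pi_\W\big[\M[X_t]\big]$
\ENDFOR
\RETURN $W_{T+1}$
\end{algorithmic}
\end{algorithm}

\subsection{Reduction of the Rank}
Let $X=\sum_i x_iu_iv_i^\top$ be an SVD of a matrix of rank at most $R+k$, with $x_i=\sigma_i(X)$. The \emph{shrinking} operator is
\[
\Sh[X]=\sum_{i\le r}(x_i-x_{r+1})\,u_iv_i^\top .
\]
The \emph{merging} operator $\M$ is random. For each $j\in\{1,\dots,k\}$ with $x_{R+j}>0$, take the pair of coefficients $(x,x')=(x_{R-k+j},x_{R+j})$. Replace it by $(x+x',0)$ with probability $x/(x+x')$, and by $(0,x+x')$ otherwise. The other coefficients and all singular vectors are unchanged.

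Both operators have precedents. Shrinking is modelled on Frequent Directions \citep{Liberty}. Merging is the pairwise rule behind the unbiased Space Saving sketch of \citet{Ting}, applied here to singular values. Unbiased low-rank approximation is studied by \citet{Benzing} and \citet{Barnes}.

\subsection{Construction of the Sketched Gradients}\label{sec:sketch}
If $G$ is much larger than $L$, the rank is driven mainly by noise. A minibatch would reduce the noise, but its average may have full rank. We therefore keep only a sketch of the average and let a small part of the regularizer absorb the bias.

Fix an integer $\ell\ge4$, and put $b=\lceil G^2/L^2\rceil$ and $\nu=L/\sqrt\ell$. At a point with compact SVD $W=U\Sigma V^\top$, let $\Gb$ be the average of $b$ oracle answers. Draw independent standard Gaussian matrices $\Omega\in\R^{n\times\ell}$ and $\Psi\in\R^{m\times\ell}$. Let $P$ be the orthogonal projector onto the column space of $[\,U,\ \Gb V,\ \Gb\Omega\,]$, and return
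\begin{equation}\label{eq:sketch}
\Hh=\frac1\ell\,P\Psi\Psi^\top\big(\Gb+\nu UV^\top\big).
\end{equation}
This is a two-sided sketch in the style of \citet{Halko} and \citet{Tropp}. It is not an unbiased estimate of $g(W)$. We will show, however, that its mean is exactly a subgradient of $f_\nu=f+\nu\|\cdot\|_*$. Since $F=f_\nu+(\lambda-\nu)\|\cdot\|_*$, Algorithm~\ref{alg} can use $\Hh$ without any change to the objective.

\subsection{Cost of the Updating}
The next lemma, proved in Appendix~\ref{app:domain}, shows that both (\ref{eq:update}) and $\Pi_\W$ act only on singular values.

\begin{lemma}\label{lem:domain}
(a) If $X\in\W$ and $\sigma_i(X')\le\sigma_i(X)$ for all $i$, then $X'\in\W$.
(b) For $\kappa\ge0$, the minimizer $X$ of $\frac12\|X-Y\|_F^2+\kappa\|X\|_*$ over $\W$ shares its singular vectors with $Y$, and $\sigma_i(X)\le\sigma_i(Y)$ for all $i$.
\end{lemma}

As in \citet{Zhang}, the SVD of $W_t-\eta_t\Gh_t$ is obtained by the incremental method of \citet{Brand}, in $O((m+n)R^2+R^3)$ time and $O((m+n)R)$ space. The remaining work concerns at most $R+k$ singular values. For the whole space it is soft thresholding. This is followed by rescaling for a Frobenius ball, or by clipping for a spectral ball.

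Formula (\ref{eq:sketch}) needs only $\Gb V$, $\Gb\Omega$ and $\Psi^\top\Gb$, which are accumulated one answer at a time. When $\rk W=O(\ell)$, it takes $O((m+n)\ell)$ space besides the oracle's own.

\section{Analysis}
We use the linearly decaying steps of \citet{Zamani}, with total length $\gamma$:
\begin{equation}\label{eq:steps}
\eta_t=\frac{2\gamma\,(T+1-t)}{T(T+1)},\qquad\text{for which}\quad p_t=\frac{2}{T+2-t}.
\end{equation}
A run with $T=0$ returns its starting point. Our main theorem concerns general convex functions.

\begin{thm}\label{thm:convex}
Suppose $f$ has a $G$-oracle of rank $k$ on $\W_{r+4k}$, where $\lambda r\ge2\sqrt k\,G$. Run Algorithm~\ref{alg} from $W_1=0$ with the steps (\ref{eq:steps}) and $\gamma=D\sqrt{T+1}/(4G)$. On every sample path, $\rk W_t\le r+3k$ for all $t$ and $\rk W_{T+1}\le r$. For every $Z\in\W$ with $\|Z\|_F\le D$,
\[
\E[F(W_{T+1})]-F(Z)\le\frac{4GD}{\sqrt{T+1}} .
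\]
\end{thm}

Under strong convexity we run the algorithm in epochs of doubling length, as in \citet{Hazan}.

\begin{thm}\label{thm:strong}
Let the oracle and $r$ be as in Theorem~\ref{thm:convex}. Suppose $F(W)-F(W_*)\ge\frac\mu2\|W-W_*\|_F^2$ on $\W$, which holds if $f$ is $\mu$-strongly convex. Starting from $0$, run Algorithm~\ref{alg} for $2,4,8,\dots$ iterations, each time from the previous output and with the steps (\ref{eq:steps}) for $\gamma=4/\mu$. Complete as many epochs as fit in $T$ iterations. All iterates have rank at most $r+3k$, and the last one, $W_{\rm out}$, satisfies
\[
\E[F(W_{\rm out})]-F(W_*)\le\frac{256\,G^2}{\mu(T+1)} .
\]
\end{thm}

Sketching removes both $k$ and $G$ from the cap. In the next theorem $T$ counts all calls to the original oracle, including those inside minibatches.

\begin{thm}\label{thm:sketch}
Suppose $f$ has a $G$-oracle, of any rank, with mean bound $L$ on $\W_{5\ell}$, where $\ell\ge4$ and $\lambda\sqrt\ell\ge29L$. Apply the method of Theorem~\ref{thm:convex} to $f_\nu+(\lambda-\nu)\|\cdot\|_*$ for $\lfloor T/b\rfloor$ iterations, with the gradients (\ref{eq:sketch}) and with $(k,r,G)$ replaced by $(\ell,\ell,14L)$. All iterates have rank at most $4\ell$, and for every $Z\in\W$ with $\|Z\|_F\le D$ the last one satisfies
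\[
\E[F(W_{\rm out})]-F(Z)\le\frac{80\,GD}{\sqrt T}.
\]
Under the growth condition of Theorem~\ref{thm:strong}, the epoch version has expected error $O(G^2/(\mu T))$ with the same cap.
\end{thm}

If $\sqrt kG/\lambda\le L^2/\lambda^2$, then $\sqrt k\le G/\lambda$ and hence $k\le\rho$. So for $\lambda<L$, one of Theorems~\ref{thm:convex} and~\ref{thm:sketch} always gives rank $O(\rho)$.

A long tail of small singular values can make $L$ large. The tail is harmless when gradients are built by probing an exact subgradient, as in \citet{Zhang}, provided that it can be probed from both sides.

\begin{thm}\label{thm:products}
Let $2\le\ell\le\min(m,n)/2$. Suppose that at each $W\in\W_{5\ell}$ we can multiply vectors by a subgradient $g(W)$ and by its transpose, and that $\sum_{i\le\ell}\sigma_i(g(W))^2\le L_\ell^2$, where $\lambda\sqrt\ell\ge62L_\ell$. Then Algorithm~\ref{alg} can be run with $O(\ell\log\min(m,n))$ products per iteration and $O((m+n)\ell)$ space, so that all iterates have rank at most $4\ell$ and the error bounds of Theorems~\ref{thm:convex} and~\ref{thm:strong} hold with $G=30L_\ell$.
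\end{thm}

We now turn to optimality. For a rank budget $s$, define
\[
\Lambda_s=\min\Big\{\frac{\sqrt k\,G}{s},\ \frac{L}{\sqrt s}\Big\},
\]
so that $\Lambda_\rho=\lambda$. The results above give a guarantee for every budget, even when $\lambda=0$.

\begin{cor}\label{cor:budget}
Suppose $f$ has a $G$-oracle of rank $k$ with mean bound $L$, and $\|W_*\|_F\le D$. For every $s\ge16$ and $\lambda\ge0$, there is a run of Algorithm~\ref{alg} with at most $T$ oracle calls, all of whose iterates have rank at most $s$, such that
\[
\E[F(W_{\rm out})]-F(W_*)\le\frac{80\,GD}{\sqrt T}+\max\{160\Lambda_s-\lambda,\,0\}\,\|W_*\|_* .
\]
\end{cor}

The second term vanishes once $s$ is a large enough multiple of $\rho$. When $s$ is at most a small multiple of $\rho$, a term of this order is unavoidable for exponentially many steps.

\begin{thm}\label{thm:lower}
Let $k\ge1$, $0<L\le G$, $16\le s\le\min(m,n)/8$, $0\le\lambda\le\Lambda_s/32$ and $\W=\{W:\|W\|_F\le D\}$. Consider any randomized algorithm that makes at most $e^s/8$ queries, all in $\W_s$, and returns a matrix $W_{\rm out}\in\W$ of any rank. There are a convex $f$ and a $G$-oracle for it, of rank $k$ and with mean bound $L$, such that $W_*$ is unique, has rank one, satisfies $\|W_*\|_*=D$, and
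\[
\E[F(W_{\rm out})]-F(W_*)\ge\frac{\Lambda_s\|W_*\|_*}{200}.
\]
\end{thm}

In particular, for general convex $f$, no method that truncates its iterates at a fixed multiple of $\rk W_*$ can have a polynomial guarantee.

\subsection{Proof of Theorem~\ref{thm:convex}}
We prove a more general statement.

\begin{lemma}\label{lem:main}
Let the oracle and $r$ be as in Theorem~\ref{thm:convex}. For any $W_1\in\W_r$ and any positive nonincreasing steps, the rank bounds of Theorem~\ref{thm:convex} hold, and for all $Z\in\W$,
\[
\E[F(W_{T+1})]\le F(Z)+\frac{\|W_1-Z\|_F^2}{2\gamma_1}+2G^2\sum_{t=1}^T\frac{\eta_t^2}{\gamma_t}.
\]
\end{lemma}

The proof follows a moving comparison point, an idea from \citet{Shamir}, \citet{Zamani} and \citet{Liu}. Its potential is a relative of the Moreau envelope used by \citet{Grimmer} and \citet{Condat}. Here the comparison point is reset whenever the algorithm shrinks, which makes the displacement caused by $\Sh$ cost nothing.

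\begin{proof}
Put $N=\sqrt kG$. At every point of $\W_{R+k}$, Jensen's inequality gives $\|g\|_F\le G$ and $\|g\|_*\le\E\|\Gh\|_*\le N$. Define
\[
\tau_t=\sigma_{r+1}(X_t),\qquad \beta_t=\sigma_{r+k+1}(W_t).
\]

\emph{Ranks.} By Lemma~\ref{lem:domain}(b) and Weyl's inequality, for all $i,j\ge1$,
\begin{equation}\label{eq:weyl}
\sigma_{i+j-1}(X_t)\le\sigma_i(W_t)+\eta_t\sigma_j(\Gh_t).
\end{equation}
Thus $\rk W_t\le R$ implies $\rk X_t\le R+k$. Merging leaves at most $R$ nonzero coefficients, and $\Pi_\W$ does not raise the rank. Also $\Sh[X_t]\in\W_r$ by Lemma~\ref{lem:domain}(a). The rank bounds follow by induction and from $p_T=1$.

Moreover, $\|W_{t+1}\|_F\le\sqrt2\|X_t\|_F\le\sqrt2(\|W_t\|_F+\eta_t\|\Gh_t\|_F)$, and $f$ is $G$-Lipschitz on $\W_{R+k}$. Hence all expectations below are finite.

\emph{Shrinking decreases $F$.} Let $X'=\Sh[X_t]$. Then $\|X_t-X'\|_2\le\tau_t$ and $\|X'\|_*\le\|X_t\|_*-r\tau_t$. The subgradient inequality at $X'$ gives $f(X')\le f(X_t)+\langle g(X'),X'-X_t\rangle\le f(X_t)+N\tau_t$. As $\lambda r\ge2N$,
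\begin{equation}\label{eq:shrink}
F(\Sh[X_t])\le F(X_t)-N\tau_t .
\end{equation}

\emph{Merging adds little variance.} Merging a pair $(x,x')$ is unbiased, and its mean squared error is
\[
\frac{x}{x+x'}\,2x'^2+\frac{x'}{x+x'}\,2x^2=2xx'.
\]
By (\ref{eq:weyl}), $\sigma_{R+j}(X_t)\le\eta_t\sigma_j(\Gh_t)$ and $\sigma_{R-k+j}(X_t)\le\sigma_{r+2k+1}(X_t)\le\beta_t$ for $1\le j\le k$. So the total mean squared error is at most $2\eta_t\beta_t\|\Gh_t\|_*$. Let $\E_\M$ average over the merging only. Since $\Pi_\W$ is nonexpansive, for any $Z'\in\W$ fixed before the merging,
\begin{equation}\label{eq:merge}
\E_\M\big\|\Pi_\W[\M[X_t]]-Z'\big\|_F^2\le\|X_t-Z'\|_F^2+2\eta_t\beta_t\|\Gh_t\|_* .
\end{equation}

\emph{Linking the two operators.} In $\M[X_t]$, only the first $r$ coefficients and the at most $k$ merged ones can exceed $\tau_t$. Therefore $\beta_{t+1}\le\tau_t$ after merging and projecting. After shrinking, $\beta_{t+1}=0$. Thus $\E\beta_{t+1}\le(1-p_t)\E\tau_t$. For $t<T$ we have $1-p_t=\gamma_{t+1}/\gamma_t$, and so $p_{t+1}(1-p_t)=\eta_{t+1}/\gamma_t\le p_t$. Together with $\beta_1=0$, this gives
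\begin{equation}\label{eq:pay}
\sum_{t=1}^Tp_t\,\E\beta_t\le\sum_{t=1}^Tp_t\,\E\tau_t .
\end{equation}

\emph{The proximal step.} The objective in (\ref{eq:update}) is $1$-strongly convex, so for all $Z'\in\W$,
\[
\eta_t\lambda(\|X_t\|_*-\|Z'\|_*)+\tfrac12\|X_t-Z'\|_F^2
\le\tfrac12\|W_t-Z'\|_F^2-\tfrac12\|X_t-W_t\|_F^2+\eta_t\langle\Gh_t,Z'-X_t\rangle .
\]
The subgradient inequalities at $X_t$ and $W_t$ give
\[
f(X_t)-f(Z')\le\langle g(X_t),X_t-W_t\rangle+\langle g(W_t),W_t-Z'\rangle .
\]
Add $\eta_t$ times the second inequality to the first, and use $\langle A,B\rangle-\frac12\|B\|_F^2\le\frac12\|A\|_F^2$ with $B=X_t-W_t$. We obtain
\begin{equation}\label{eq:prox}
\begin{split}
\eta_t\big(F(X_t)-F(Z')\big)+\tfrac12\|X_t-Z'\|_F^2
\le{}&\tfrac12\|W_t-Z'\|_F^2+\tfrac{\eta_t^2}{2}\|g(X_t)-\Gh_t\|_F^2\\
&+\eta_t\langle g(W_t)-\Gh_t,W_t-Z'\rangle .
\end{split}
\end{equation}
Here $\E\|g(X_t)-\Gh_t\|_F^2\le4G^2$. The last term has mean zero if $Z'$ is determined before iteration $t$.

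\emph{The potential.} Let $Z_1=Z$. Set $Z_{t+1}=W_{t+1}$ if iteration $t$ shrinks, and $Z_{t+1}=Z_t$ otherwise. Define
\[
\Phi_t=F(Z_t)+\frac{\|W_t-Z_t\|_F^2}{2\gamma_t}\quad(t\le T),\qquad\Phi_{T+1}=F(W_{T+1}).
\]
Condition on everything up to the computation of $X_t$. By (\ref{eq:shrink}), (\ref{eq:merge}) and $(1-p_t)/\gamma_{t+1}=1/\gamma_t$, the conditional mean of $\Phi_{t+1}$ for $t<T$ is at most
\[
p_t\big(F(X_t)-N\tau_t\big)+(1-p_t)F(Z_t)+\frac{\|X_t-Z_t\|_F^2+2\eta_t\beta_t\|\Gh_t\|_*}{2\gamma_t}.
\]
The same bound holds for $t=T$, because $p_T=1$ and the fraction is nonnegative. It equals
\[
F(Z_t)+\frac1{\gamma_t}\Big[\eta_t\big(F(X_t)-F(Z_t)\big)+\tfrac12\|X_t-Z_t\|_F^2\Big]+p_t\big(\beta_t\|\Gh_t\|_*-N\tau_t\big).
\]
Both $Z_t$ and $\beta_t$ are determined before $\Gh_t$ is drawn. Applying (\ref{eq:prox}) with $Z'=Z_t$ and taking expectations,
\[
\E\Phi_{t+1}\le\E\Phi_t+\frac{2G^2\eta_t^2}{\gamma_t}+Np_t\big(\E\beta_t-\E\tau_t\big).
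\]
Summing over $t$ and using (\ref{eq:pay}) proves the lemma.
\end{proof}

For the steps (\ref{eq:steps}), $\gamma_1=\gamma$ and $\eta_t^2/\gamma_t=\eta_tp_t\le4\gamma/(T(T+1))$. Hence for $T\ge1$,
\begin{equation}\label{eq:epoch}
\E[F(W_{T+1})]-F(Z)\le\frac{\|W_1-Z\|_F^2}{2\gamma}+\frac{8G^2\gamma}{T+1}.
\end{equation}
The stated choice of $\gamma$ gives Theorem~\ref{thm:convex}. For $T=0$, use $F(0)-F(Z)\le f(0)-f(Z)\le G\|Z\|_F$. \qed

\subsection{Proof of Theorem~\ref{thm:strong}}
Every epoch ends in $\W_r$, so its output is a valid start for the next one. Let $e_j$ be the expected error after the epoch of length $2^j$, and let $e_0=F(0)-F(W_*)$. From $\frac\mu2\|W_*\|_F^2\le e_0\le G\|W_*\|_F$ we get $e_0\le2G^2/\mu$.

Apply (\ref{eq:epoch}) with $Z=W_*$, conditionally on the start of the epoch. The growth condition then gives
\[
e_j\le\frac{e_{j-1}}{\mu\gamma}+\frac{8G^2\gamma}{2^j}=\frac{e_{j-1}}4+\frac{32G^2}{\mu2^j}.
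\]
By induction, $e_j\le64G^2/(\mu2^j)$. If exactly $J$ epochs fit, then $2^{J+2}-2>T$, so $2^J>(T+1)/4$. \qed

\subsection{Proof of Theorem~\ref{thm:sketch}}
We need a bound on the \emph{mean} residual of a Gaussian range finder. It is proved in Appendix~\ref{app:range}.

\begin{lemma}\label{lem:range}
Let $A\in\R^{m\times n}$, and let $\Omega\in\R^{n\times\ell}$ be standard Gaussian with $\ell\ge3$. If $P'$ is the orthogonal projector onto the column space of $A\Omega$, then
\[
\big\|\E[(I-P')A]\big\|_2\le\frac{\|A\|_F}{2\sqrt{\ell-2}} .
\]
\end{lemma}

We claim that (\ref{eq:sketch}) is a $14L$-oracle of rank $\ell$ for $f_\nu$ on $\W_{5\ell}$. The rank bound is clear. Note also that $\E\|\Gb\|_F^2\le L^2+G^2/b\le2L^2$.

\emph{The mean.} Averaging over $\Psi$ and using $PU=U$ gives
\[
\E[\Hh]=g(W)+\nu UV^\top-B,\qquad B=\E[(I-P)\Gb].
\]
The range of $P$ contains the columns of $U$ and of $\Gb V$, so $U^\top B=0$ and $BV=0$.

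Let $P_0$ project onto the column space of $[U,\Gb V]$, and put $A=(I-P_0)\Gb$. With $P'$ as in Lemma~\ref{lem:range}, we have $P=P_0+P'$ and $P'P_0=0$. Hence $(I-P)\Gb=(I-P')A$. Applying the lemma conditionally on $\Gb$, and using $\ell\ge4$,
\[
\|B\|_2\le\frac{\E\|\Gb\|_F}{2\sqrt{\ell-2}}\le\frac{L}{\sqrt{2(\ell-2)}}\le\nu .
\]
The two terms of $S=\nu UV^\top-B$ have orthogonal column spaces and orthogonal row spaces. Thus $\|S\|_2\le\nu$ and $\langle S,W\rangle=\nu\|W\|_*$. This says that $S$ is a subgradient of $\nu\|\cdot\|_*$ at $W$, so $\E[\Hh]=g(W)+S$ satisfies the subgradient inequality for $f_\nu$.

\emph{The second moment.} For a standard Gaussian vector $\psi$ and a fixed vector $y$, we have $\E\|P\psi\psi^\top y\|_2^2=\tr(P)\|y\|_2^2+2\|Py\|_2^2$. The columns of $\Psi$ are independent, so for every fixed matrix $Y$,
\begin{equation}\label{eq:probe}
\E_\Psi\Big\|\frac1\ell P\Psi\Psi^\top Y\Big\|_F^2
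=\Big(1+\frac1\ell\Big)\|PY\|_F^2+\frac{\tr P}{\ell}\|Y\|_F^2
\le\Big(2+\frac{\tr P}{\ell}\Big)\|Y\|_F^2 .
\end{equation}
On $\W_{5\ell}$ we have $\tr P\le11\ell$ and $\|\nu UV^\top\|_F\le\sqrt5L$. By Minkowski's inequality,
\[
\E\|\Hh\|_F^2\le13(\sqrt2+\sqrt5)^2L^2\le(14L)^2,
\]
which proves the claim.

With $k=r=\ell$, the hypothesis of Theorems~\ref{thm:convex} and~\ref{thm:strong} reads $(\lambda-\nu)\ell\ge28\sqrt\ell L$. This is the assumption $\lambda\sqrt\ell\ge29L$. Finally, $\lfloor T/b\rfloor+1>T/b\ge TL^2/(2G^2)$. The two error bounds therefore become $56\sqrt2\,GD/\sqrt T\le80GD/\sqrt T$ and $O(G^2/(\mu T))$. \qed

\subsection{Proof of Theorem~\ref{thm:products}}
We replace Lemma~\ref{lem:range} by the following consequence of Corollary 10.10 in \citet{Halko}. Let $2\le\ell\le\min(m,n)/2$, let $\Omega\in\R^{n\times2\ell}$ be standard Gaussian, and let $P'$ project onto the column space of $(AA^\top)^qA\Omega$. Then
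\[
\E\|(I-P')A\|_2\le\Big(1+4\sqrt{2\min(m,n)/(\ell-1)}\Big)^{1/(2q+1)}\sigma_{\ell+1}(A).
\]
Choose $q=O(\log\min(m,n))$ so that the factor in front of $\sigma_{\ell+1}(A)$ is at most $2$.

At $W=U\Sigma V^\top\in\W_{5\ell}$, write $g=g(W)$, and let $P_0$ project onto the column space of $[U,gV]$. Put $A=(I-P_0)g$, $P=P_0+P'$ and $\nu=2L_\ell/\sqrt\ell$, and return
\[
\Hh=\frac1\ell\,P\Psi\Psi^\top P\big(g+\nu UV^\top\big),
\]
with $\Psi$ as in Section~\ref{sec:sketch}. This takes $O(\ell q)$ products and $O((m+n)\ell)$ space.

Since $\sigma_{\ell+1}(A)\le\sigma_{\ell+1}(g)\le L_\ell/\sqrt\ell$, the matrix $B=\E[(I-P)g]$ has $\|B\|_2\le\nu$. Again $U^\top B=0$ and $BV=0$, so $\E[\Hh]$ is a subgradient of $f_\nu$ as in the previous proof. Next, $\tr P\le12\ell$, so $\|Pg\|_F^2\le\sum_{i\le12\ell}\sigma_i(g)^2\le12L_\ell^2$. By (\ref{eq:probe}),
\[
\E\|\Hh\|_F^2\le14\big(\sqrt{12}+2\sqrt5\big)^2L_\ell^2\le(30L_\ell)^2 .
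\]
Apply Theorems~\ref{thm:convex} and~\ref{thm:strong} to $f_\nu+(\lambda-\nu)\|\cdot\|_*$ with $k=r=\ell$. Their hypothesis $(\lambda-\nu)\ell\ge60\sqrt\ell L_\ell$ is the assumption $\lambda\sqrt\ell\ge62L_\ell$. \qed

\subsection{Proof of Corollary~\ref{cor:budget}}
Let $\lambda'=\max\{\lambda,160\Lambda_s\}$ and $F'=f+\lambda'\|\cdot\|_*$. Then $F\le F'$ and $F'(W_*)=F(W_*)+(\lambda'-\lambda)\|W_*\|_*$. So it suffices to apply Theorem~\ref{thm:convex} or~\ref{thm:sketch} to $F'$ with $Z=W_*$.

If $s\ge6k$ and $\Lambda_s=\sqrt kG/s$, take $r=s-3k\ge s/2$ in Theorem~\ref{thm:convex}. Otherwise $\Lambda_s\ge L/\sqrt{6s}$. In that case take $\ell=\lfloor s/4\rfloor\ge\max\{4,s/5\}$ in Theorem~\ref{thm:sketch}, which is allowed because $\lambda'\sqrt\ell\ge160L/\sqrt{30}\ge29L$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $d=8s$ and $a=\Lambda_s/32\ge\lambda$. For a matrix $W$, write $X$ for its top left $d\times d$ block. We regard $d\times d$ matrices as $m\times n$ matrices by padding with zeros. For a unit vector $u\in\R^d$, define
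\[
h_u(X)=\max\big\{\langle M,X\rangle:\ M\in\R^{d\times d},\ \|M\|_2\le1,\ u^\top Mu\le\tfrac12\big\},
\]
\[
f_u(W)=a\,h_u(X)+(a-\lambda)\|X\|_*-2a\tr X .
\]
The function $f_u$ is convex. Let $F_u=f_u+\lambda\|\cdot\|_*$. Since $\|W\|_*\ge\|X\|_*$,
\begin{equation}\label{eq:Fu}
F_u(W)\ge a\big(h_u(X)+\|X\|_*-2\tr X\big).
\end{equation}

\emph{The solution.} Take $M=I-\frac12uu^\top$ in the definition of $h_u$. With $\tr X\le\|X\|_*$, (\ref{eq:Fu}) gives $F_u(W)\ge-\frac a2u^\top Xu\ge-\frac{aD}2$ on $\W$. Equality forces $W=Duu^\top$. It holds there, because $h_u(Duu^\top)=D/2$. Thus $W_*=Duu^\top$ is the unique minimizer, and its value is $-aD/2$.

\emph{The oracle.} Let $X=U\Sigma V^\top$ be a compact SVD. Call $W$ \emph{uninformative} if $u^\top UV^\top u\le\frac12$. At such a point $M=UV^\top$ attains the maximum defining $h_u(X)$. Hence
\[
g_0(W)=(2a-\lambda)UV^\top-2aI
\]
is a subgradient of $f_u$, and it does not depend on $u$. Let $g=g_0$ at uninformative points, and let $g$ be the subgradient of least norm elsewhere.

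Every subgradient is supported on the block and has spectral norm at most $4a$. So $\|g\|_F\le4a\sqrt d\le L$. If $k\ge d$, the oracle returns $g$. Otherwise it keeps a uniformly random set of $k$ of the $d$ columns and multiplies them by $d/k$. This answer is unbiased and has rank at most $k$. Its second moment is $(d/k)\|g\|_F^2\le(32as)^2/k\le G^2$.

\emph{Low-rank queries are uninformative.} Draw $u$ uniformly from the unit sphere. Suppose a fixed matrix $U$ has at most $s$ orthonormal columns. For independent chi-squared variables, Chernoff's bound with parameter $3/8$ gives
\[
\Pr\big(\|U^\top u\|_2^2>\tfrac12\big)\le\Pr(\chi^2_s>\chi^2_{7s})\le4^{s/2}(7/4)^{-7s/2}\le e^{-s}.
\]
Since $u^\top UV^\top u\le\|U^\top u\|_2\|V^\top u\|_2$, a fixed $W\in\W_s$ is informative with probability at most $2e^{-s}$.

Now consider a reference run, with the same random choices for the algorithm and the column sampling, in which $g_0$ is used at every query. If this run would break the restrictions on queries, stop it and return $0$. Its queries and output are independent of $u$. Let $\mathcal E$ be the event that all of its queries are uninformative. A union bound gives $\Pr(\mathcal E)\ge3/4$. On $\mathcal E$, the true run coincides with the reference run.

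\emph{The output.} Let $W$ be the output of the reference run, with block $X=U\Sigma V^\top$, and let $Q=I-uu^\top$. The matrix $M=QUV^\top Q$ is feasible in the definition of $h_u$. Because $X-QXQ=uu^\top X+QXuu^\top$,
\[
h_u(X)\ge\langle UV^\top,QXQ\rangle\ge\|X\|_*-\|X^\top u\|_2-\|Xu\|_2 .
\]
By (\ref{eq:Fu}), $F_u(W)\ge-a(\|X^\top u\|_2+\|Xu\|_2)$. As $X$ is independent of $u$, each of these two norms has mean at most $D/\sqrt d$. The error of the true run is nonnegative outside $\mathcal E$, and $d\ge128$. Its mean over $u$ and all other randomness is therefore at least
\[
\frac{aD}{2}\Pr(\mathcal E)-\frac{2aD}{\sqrt d}\ge aD\Big(\frac38-\frac2{\sqrt{128}}\Big)\ge\frac{aD}6\ge\frac{\Lambda_sD}{200}.
\]
Some fixed $u$ does at least as badly as this average. \qed

\section{Conclusion}
A random choice between merging and shrinking singular values gives SPGD a hard rank cap while keeping the optimal last-iterate rates. The space needed is $O((m+n)\rho)$, where $\rho$ involves neither the horizon nor the accuracy and is at most $L^2/\lambda^2$ in every dimension and at every noise level. No algorithm can work efficiently with query points whose rank is of smaller order.

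Two questions remain. Theorem~\ref{thm:lower} restricts the rank of the queries, so it says nothing about methods that represent high-rank query points implicitly. Also, our algorithm uses $G$ or $L$ to set its cap, and it would be useful to learn the cap during the run.

\appendix

\section{Proof of Lemma~\ref{lem:domain}}\label{app:domain}
(a) By orthogonal invariance, we may assume that $X$ and $X'$ are diagonal, with their singular values in order on the diagonal. Changing the signs of diagonal entries keeps $X$ in $\W$. The matrix $X'$ lies in the convex hull of these sign changes.

(b) Let $Y=\sum_i\sigma_i(Y)u_iv_i^\top$ be an SVD, and put $X'=\sum_i\min\{\sigma_i(X),\sigma_i(Y)\}u_iv_i^\top$. Then $X'\in\W$ by (a), and $\|X'\|_*\le\|X\|_*$. By von Neumann's trace inequality,
\[
\|X'-Y\|_F^2\le\sum_i\big(\sigma_i(X)-\sigma_i(Y)\big)^2\le\|X-Y\|_F^2 .
\]
The minimizer is unique, so $X=X'$. \qed

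\section{Proof of Lemma~\ref{lem:range}}\label{app:range}
Assume $A\ne0$, and take a compact SVD $A=U\Sigma V^\top$ with singular values $\sigma_i$. The matrix $\Gamma=V^\top\Omega$ is standard Gaussian. Denote its rows by $\omega_i^\top$. We have $P'=UKU^\top$, where $K$ is the orthogonal projector onto the column space of $\Sigma\Gamma$.

Changing the sign of $\omega_i$ preserves the law of $\Gamma$ and changes the sign of $K_{ij}$ for every $j\ne i$. So $\E[K]$ is diagonal, and
\[
\big\|\E[(I-P')A]\big\|_2=\max_i\ \sigma_i\,\E[1-K_{ii}].
\]
Now $1-K_{ii}=\min_x\|e_i-\Sigma\Gamma x\|_2^2$, where $e_i$ is the $i$-th coordinate vector. Choose $x=c\,\omega_i/(\sigma_i\|\omega_i\|_2^2)$ for a constant $c$, and put $\theta=\|A\|_F^2/(\sigma_i^2(\ell-2))$. Since $\E\|\omega_i\|_2^{-2}=1/(\ell-2)$,
\[
\E[1-K_{ii}]\le(1-c)^2+c^2\sum_{j\ne i}\frac{\sigma_j^2}{\sigma_i^2}\,\E\frac{\langle\omega_j,\omega_i\rangle^2}{\|\omega_i\|_2^4}\le(1-c)^2+c^2\theta .
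\]
For $c=1/(1+\theta)$, the right side is $\theta/(1+\theta)\le\sqrt\theta/2$. Multiplying by $\sigma_i$ completes the proof. \qed

\end{document}
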